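# A Short Proof of a Corrected Convergence Bound for Sparsified and Quantized Federated Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Marnissi, El Hammouti and Bergou state an $O(1/T)$ bound for federated learning with rounded local weights and sparsified, quantized uplink updates. As published, the bound is false: a biased sparsifier and a fixed weight grid can each prevent convergence. We give a short, self-contained proof of a corrected bound. The setting is that of their proof: equally weighted, smooth and strongly convex losses, stochastic gradients bounded in mean square along the iterates, a decaying learning rate, and an uplink quantizer scaled to the update. The argument treats a whole round as one inexact gradient step, and consists of one error estimate and one induction. The corrected bound includes the rounding variance and an error floor for the sparsifier's bias. For Top-$\theta$ sparsification, this floor is worst-case optimal up to a factor of two. The published inequality follows, with its exact constants, when the sparsifier is unbiased and the rounding errors shrink with the learning rate as the published proof tacitly requires.

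**INDEX TERMS** Convergence analysis, federated learning, quantization, sparsification.

## I. INTRODUCTION

In federated learning (FL), devices train a common model by alternating local stochastic gradient steps with averaging at a server [2]. The sparsified and quantized FL (SQFL) scheme of Marnissi, El Hammouti and Bergou [1] saves energy by rounding the local weights and compressing the transmitted updates. Its design rests on [1, Theorem 1], which asserts, in the notation of Sections II–IV, that

$$\mathbb E[F(\boldsymbol w_T)]-F(\boldsymbol w^*)\le \mathcal B_T(D):=\frac{2\kappa}{T+\alpha}\left[\frac D\mu+\Big(2L+\frac{I\mu}4\Big)\|\boldsymbol w_0-\boldsymbol w^*\|^2\right],\tag{1}$$

where $\kappa=L/\mu$, $\alpha=\max(8\kappa,I)$, and

$$D=\sum_{k=1}^N\frac{\sigma_k^2}{N^2}+\big[4(I-1)^2+(4p+\omega)I^2\big]H^2+\frac{d(1-\mu)}N\sum_{k=1}^N\frac1{(2^{n_k}-1)^2}.\tag{2}$$

Here we have abbreviated

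$$p=\frac{N-K}{K(N-1)},\qquad \omega=\frac1N\sum_{k=1}^N\omega_k,\qquad \omega_k=\frac{4d}{(2^{m_k}-1)^2}+1-\gamma_k .$$

This statement cannot be proved as it stands, because it has counterexamples (Section V). We prove a corrected statement that covers the same sparsifiers and precision levels, and we give conditions under which it implies (1).

### A. CONVERGENCE PROOFS FOR FEDERATED AVERAGING

The argument of [1] descends from the analysis of local SGD in [3] and of federated averaging in [4], extended to quantization in [5], [6]. It tracks the distance from virtual averaged iterates to the minimizer, using three virtual sequences and six lemmas. In [4] and [5], this route produces the term $6L\Gamma+8(I-1)^2H^2$, where $\Gamma$ measures data heterogeneity. Thus it does not give the constant (2) even without compression. The authors of [7] remove $\Gamma$ and obtain a leading term linear in $I$. They keep the virtual sequence and use a different learning rate.

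A second line of work applies the smoothness inequality once per round [8], [9]. These papers treat nonconvex losses without a gradient bound. They need a separate recursive estimate of the local drift, and they require $LI\eta_t$ to be small at all times, which the learning rate behind (1) does not guarantee. We take the round-by-round viewpoint from them.

### B. BIASED AND LOW-PRECISION UPDATES

In [10], SGD with a biased gradient is shown to converge, under the Polyak–Łojasiewicz inequality, up to a floor proportional to the squared bias. Our descent step is a variant of theirs. The failure of Top-1 sparsification on heterogeneous devices is shown in [11], and accuracy floors for stochastically rounded weights appear in [12], [13]. Our counterexamples adapt these known phenomena to SQFL. In [5], directly quantized weights retain the $O(1/T)$ rate when the precision grows logarithmically.

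### C. CONTRIBUTION

Under Assumption 1, and for the scheme of Section III, our results are as follows.

- We prove a bound of the form (1) with the rounding variance included and a bias floor added (Theorem 1). Its constant is linear in $I$, whereas (2) is quadratic.
- The proof uses no virtual average, no drift recursion, no heterogeneity constant, and no lemma from the FL literature. The gradient bound settles the early rounds outright, so only rounds with $LI\eta_t\le1/3$ need a descent argument. Starting an induction from such an a priori bound is an idea familiar from [14].
- We recover (1)–(2) verbatim for unbiased sparsifiers and sufficiently fine rounding (Corollary 1).
- We show that neither the bias floor nor the rounding correction can be omitted (Propositions 1 and 2).

Sections II and III fix the model and the algorithm. Section IV states the bound, Section V gives the counterexamples, and Section VI concludes. All proofs are in the Appendix.

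*Notations:* $\|\cdot\|$ is the Euclidean norm. For a random vector $\boldsymbol X$, we write $\|\boldsymbol X\|_{\mathbb E}=(\mathbb E\|\boldsymbol X\|^2)^{1/2}$, which is also a norm.

## II. SYSTEM MODEL

### A. LEARNING MODEL

There are $N\ge2$ devices with losses $F_k:\mathbb R^d\to\mathbb R$, and $\boldsymbol w^*$ minimizes $F=\frac1N\sum_kF_k$. Equal weights are the ones used by both the aggregation rule and the proof in [1].

### B. QUANTIZATION

The $n$-bit grid on $[-M,M]$ consists of $2^n$ equally spaced points, including the endpoints. Stochastic rounding sends $y\in[z,z']$, where $z,z'$ are adjacent grid points, to $z$ or $z'$ so that the mean is $y$. Its variance is $(y-z)(z'-y)\le M^2/(2^n-1)^2$.

Device $k$ rounds its weights coordinatewise with $n_k$ bits on a fixed range $[-M,M]$. We write $n_k=\infty$ for no rounding.

The uplink quantizer $Q_k$ rounds the nonzero entries of its input $\boldsymbol y$ with $m_k$ bits on $[-\|\boldsymbol y\|_\infty,\|\boldsymbol y\|_\infty]$. Scaling the range to the input is implicit in [1, eq. (44)].

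### C. SPARSIFICATION

As in [1], the sparsifier $S_k$ satisfies, for some $\gamma_k\in[0,1]$ and all $\boldsymbol x$,

$$\mathbb E\|S_k(\boldsymbol x)-\boldsymbol x\|^2\le(1-\gamma_k)\|\boldsymbol x\|^2.\tag{3}$$

Let $\beta_k$ be the least constant such that, for all $\boldsymbol x$,

$$\|\mathbb E[S_k(\boldsymbol x)]-\boldsymbol x\|\le\beta_k\|\boldsymbol x\|,\tag{4}$$

and put $\beta=\frac1N\sum_k\beta_k$. By Jensen's inequality, $\beta^2\le\frac1N\sum_k(1-\gamma_k)$. Unbiased sparsifiers have $\beta=0$.

## III. SPARSIFIED AND QUANTIZED FL ALGORITHM

We follow the appendix of [1]. The index $t$ counts local steps, and rounds begin at multiples of $I$. The learning rate is

$$\eta_t=\frac{2}{\mu(t+\alpha)}.$$

The statement in [1] prints $2/(\alpha+T)$, but its proof uses a decaying rate and takes its constants from [5], where the rate is the one above.

In the round beginning at step $s$, device $k$ starts from $\boldsymbol w_s^k=\boldsymbol w_s$. It takes $I$ stochastic gradient steps and rounds after each one. Let $\boldsymbol r_t^k$ be the rounding error at step $t$. Each step then has the form $\boldsymbol w_t^k\mapsto\boldsymbol w_t^k-\eta_t\boldsymbol g_t^k$, and the device's total update is $\boldsymbol\delta^k$, where

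$$\boldsymbol g_t^k=\nabla F_k(\boldsymbol w_t^k,\zeta_t^k)-\frac{\boldsymbol r_t^k}{\eta_t},\qquad \boldsymbol\delta^k=-\sum_{t=s}^{s+I-1}\eta_t\boldsymbol g_t^k.\tag{5}$$

The server draws a uniformly random set $\mathcal S$ of $K$ devices. With $C_k=Q_k\circ S_k$, it computes

$$\boldsymbol w_{s+I}=\boldsymbol w_s+\frac1K\sum_{k\in\mathcal S}C_k(\boldsymbol\delta^k).\tag{6}$$

As usual, the analysis lets every device run and draws $\mathcal S$ afterwards. This does not change the law of the global model.

## IV. UPPER BOUND ON THE OPTIMALITY GAP

### A. ASSUMPTIONS AND ERROR ESTIMATES

*Assumption 1:* For all devices $k$ and steps $t$:

1. $F_k$ is $L$-smooth.
2. $F_k$ is $\mu$-strongly convex.
3. $\mathbb E\|\nabla F_k(\boldsymbol w_t^k,\zeta_t^k)-\nabla F_k(\boldsymbol w_t^k)\|^2\le\sigma_k^2$.
4. $\mathbb E\|\nabla F_k(\boldsymbol w_t^k,\zeta_t^k)\|^2\le H^2$.
5. The weights to be rounded lie in $[-M,M]^d$.

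These are the assumptions of [1]. As is implicit there, stochastic gradients are conditionally unbiased, and each random operation uses fresh independent randomness.

Fix a multiple $T$ of $I$, and set

$$R_k=\max_{t\le T}\frac{\mathbb E\|\boldsymbol r_t^k\|^2}{\eta_t^2}\le\frac{dM^2}{\eta_T^2(2^{n_k}-1)^2}.\tag{7}$$

Rounding errors are conditionally centered, so $\boldsymbol g_t^k$ is itself an unbiased stochastic gradient of $F_k$ at $\boldsymbol w_t^k$. For $t\le T$, it satisfies

$$\mathbb E\|\boldsymbol g_t^k-\nabla F_k(\boldsymbol w_t^k)\|^2\le\sigma_k^2+R_k,\qquad \mathbb E\|\boldsymbol g_t^k\|^2\le\hat H^2,\tag{8}$$

with $\hat H^2=H^2+\max_kR_k$. Any smaller $\hat H$ for which (8) holds may be used instead. We write $\hat\sigma^2=\sum_k(\sigma_k^2+R_k)/N^2$.

Rounding plays no further role. In particular, what follows also holds if some rounding steps are skipped or use a finer grid.

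The first lemma records the two properties of the uplink that we need. Its first inequality is the relative form of [1, Lemma 2].

*Lemma 1:* For every $\boldsymbol x\in\mathbb R^d$,

$$\mathbb E\|C_k(\boldsymbol x)-\boldsymbol x\|^2\le\omega_k\|\boldsymbol x\|^2,\qquad\|\mathbb E[C_k(\boldsymbol x)]-\boldsymbol x\|\le\beta_k\|\boldsymbol x\|.\tag{9}$$

*Proof:* See Appendix B.1. ■

The second lemma compares a round with one exact gradient step.

*Lemma 2:* Let Assumption 1 hold, and consider a round beginning at $s\le T-I$. Put $\boldsymbol w=\boldsymbol w_s$, $\eta=\eta_s$, $h=\sum_{t=s}^{s+I-1}\eta_t$ and $G=\|\nabla F(\boldsymbol w)\|_{\mathbb E}$. Define $\boldsymbol e$ by

$$\boldsymbol w_{s+I}=\boldsymbol w-h\nabla F(\boldsymbol w)+\boldsymbol e.$$

If $LI\eta\le1$, then

$$\mathbb E\langle\nabla F(\boldsymbol w),\boldsymbol e\rangle\le h\beta G\hat H+Lh\eta(I-1)\hat H^2,\tag{10}$$

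$$\mathbb E\|\boldsymbol e\|^2\le2h\eta\big[\hat\sigma^2+2(I-1)\hat H^2+(p+\omega)I\hat H^2\big].\tag{11}$$

*Proof:* See Appendix B.2. ■

### B. MAIN RESULT

*Theorem 1:* Under Assumption 1, for every multiple $T$ of $I$, the scheme of Section III satisfies

$$\mathbb E[F(\boldsymbol w_T)]-F(\boldsymbol w^*)\le\frac{2\kappa}{T+\alpha}\left[\frac{\hat D}\mu+\Big(2L+\frac{I\mu}4\Big)\|\boldsymbol w_0-\boldsymbol w^*\|^2\right]+\frac{\beta^2\hat H^2}\mu,\tag{12}$$

where

$$\hat D=\hat\sigma^2+\big[4(I-1)+(p+\omega)I\big]\hat H^2.\tag{13}$$

*Proof:* See Appendix B.3. ■

The theorem places no restriction on the sparsifiers beyond (3), and none on the precision levels. However, $\hat D$ and $\hat H$ depend on $T$ through $R_k$. By (7), they stay bounded if $n_k$ is at least about $\log_2(T+\alpha)$. We do not claim that the dependence on $R_k$ is optimal.

The published proof takes three things for granted:

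- Its eq. (41) discards a cross term, whose mean vanishes for unbiased sparsifiers but not in general.
- Its eq. (44) bounds the local steps by $H$ as if they contained no rounding error.
- Its eqs. (47)–(48) charge rounding only $\eta_t^2d(1-\mu)/(2^{n_k}-1)^2$ per step.

Once these are made into hypotheses, the published inequality follows.

*Corollary 1:* In the setting of Theorem 1, suppose that for all $k$ and all $t\le T$,

$$\beta=0,\qquad\mathbb E\|\boldsymbol g_t^k\|^2\le H^2,\qquad\mathbb E\|\boldsymbol r_t^k\|^2\le\eta_t^2\,\frac{d(1-\mu)}{(2^{n_k}-1)^2}.\tag{14}$$

Then (1) holds with the constant (2). In particular, it holds for unbiased sparsifiers without weight rounding, for all $\mu$, $I$, $K$ and $m_k$.

*Proof:* Take $\hat H=H$. Each term of (13) is then at most the corresponding term of (2), and the last term of (12) is zero. ■

These conditions are real restrictions. The first excludes unscaled Top-$\theta$ and Rand-$\theta$ for $\theta<d$. The last generally requires a grid that is refined as $\eta_t$ decreases, and for $\mu>1$ it cannot hold with finite $n_k$. Such cases are covered by (12).

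*Remark 1:* Algorithm 1 of [1] differs from its appendix in two respects, and our proof accommodates both.

First, it indexes the learning rate by rounds. If round $j$ uses the rate $2/(\mu(j+\alpha))$ throughout, then (12) holds with $T$ counting rounds; see the end of Appendix B.3.

Second, it quantizes before sparsifying. Put $q_k=d/(2^{m_k}-1)^2$, so that $\mathbb E\|Q_k(\boldsymbol x)\|^2\le(1+q_k)\|\boldsymbol x\|^2$. Then $S_k\circ Q_k$ satisfies (9), and hence (12), with $2\omega_k$ and $\beta_k\sqrt{1+q_k}$ in place of $\omega_k$ and $\beta_k$. If $S_k$ is unbiased, the two errors are orthogonal and the factor $2$ is unnecessary. Corollary 1 therefore holds in either order.

## V. COUNTEREXAMPLES TO THE UNCORRECTED BOUND

The right-hand side of (1) tends to zero as $T\to\infty$, so any persistent gap contradicts it. Both examples below satisfy Assumption 1 and use exact gradients. The first isolates the sparsifier.

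*Proposition 1:* Let $1\le\theta<d$, $\gamma=\theta/d$ and $\varepsilon>0$. For any $I$ and $m_k$, there is an instance with $N=K=2$, Top-$\theta$ sparsification and no weight rounding such that, after every round,

$$F(\boldsymbol w_T)-F(\boldsymbol w^*)\ge(1-\varepsilon)\frac{(1-\gamma)H^2}{2\mu}.$$

*Proof:* See Appendix B.4. ■

Here the floor in (12) is at most $(1-\gamma)H^2/\mu$, so it cannot be improved by more than a factor of two. The second example isolates the weight rounding.

*Proposition 2:* For every $n\ge1$, there is an instance with $N=2$, $K=I=d=M=1$, no sparsification and $(n_1,n_2)=(n,n+1)$ such that

$$F(w_T)-F(w^*)\ge\frac{\mu}{2(2^{n+1}-1)^2}\quad\text{for all }T\ge1,$$

and

$$\limsup_{T\to\infty}\ \mathbb E[F(w_T)]-F(w^*)=\frac\mu2 .$$

*Proof:* See Appendix B.5. ■

The limit superior does not depend on $n$. Hence (1) cannot be repaired by adding a term that is independent of $T$ and vanishes as the precision grows.

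Proposition 1 and the first claim of Proposition 2 hold for all learning rates in $(0,1/\mu]$. The failure of (1) therefore does not depend on how the printed learning rate is read.

## VI. CONCLUSION

We proved a corrected convergence bound for SQFL under Assumption 1 by viewing each round as one inexact gradient step. The published bound is false in general, but it holds with its stated constants under (14). An energy optimization based on (1), such as that of [1], should therefore account for the bias floor and for the growth of the rounding term with the training horizon.

## APPENDIX

### A. NOTATIONS AND STANDARD FACTS

In Appendices B.2 and B.3, we drop the hats from $\hat H$, $\hat\sigma$ and $\hat D$. A bar denotes the average over all $N$ devices, and $f_s=\mathbb E[F(\boldsymbol w_s)]-F(\boldsymbol w^*)$.

A convex function satisfying the quadratic upper bound that defines $L$-smoothness has an $L$-Lipschitz gradient [15, Theorem 2.1.5]. This is the only result we quote.

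Minimizing both sides of the strong convexity inequality gives $2\mu(F(\boldsymbol w)-F(\boldsymbol w^*))\le\|\nabla F(\boldsymbol w)\|^2$. At the start $s\le T$ of a round, $\nabla F(\boldsymbol w_s)$ is the conditional mean of $\bar{\boldsymbol g}_s$. Hence (8) gives

$$2\mu f_s\le\mathbb E\|\nabla F(\boldsymbol w_s)\|^2\le H^2.\tag{15}$$

We also use the variance of a sample mean. For fixed vectors $\boldsymbol z_k$ with sum zero, we have $\sum_{j\ne k}\langle\boldsymbol z_j,\boldsymbol z_k\rangle=-\sum_k\|\boldsymbol z_k\|^2$, and so

$$\mathbb E\Big\|\frac1K\sum_{k\in\mathcal S}\boldsymbol z_k\Big\|^2=\frac1{K^2}\Big[\frac KN-\frac{K(K-1)}{N(N-1)}\Big]\sum_k\|\boldsymbol z_k\|^2=\frac pN\sum_k\|\boldsymbol z_k\|^2.\tag{16}$$

### B. PROOFS

#### 1) PROOF OF LEMMA 1

Let $\boldsymbol y=S_k(\boldsymbol x)$. By (3) and the triangle inequality, $\|\boldsymbol y\|_{\mathbb E}\le2\|\boldsymbol x\|$. Given $\boldsymbol y$, the error $Q_k(\boldsymbol y)-\boldsymbol y$ has mean zero and mean square at most $d\|\boldsymbol y\|^2/(2^{m_k}-1)^2$. It therefore adds no bias, and it adds at most $4d\|\boldsymbol x\|^2/(2^{m_k}-1)^2$ to the mean square error (3). ■

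#### 2) PROOF OF LEMMA 2

Throughout, $t$ ranges over $s,\dots,s+I-1$. By (5), (8) and the triangle inequality,

$$\|\boldsymbol\delta^k\|_{\mathbb E}\le hH,\qquad\|\boldsymbol w_t^k-\boldsymbol w\|_{\mathbb E}\le(I-1)\eta H.\tag{17}$$

By (6), $\boldsymbol e=\boldsymbol e_1+\boldsymbol e_2+\boldsymbol e_3$, where

$$\boldsymbol e_1=\sum_t\eta_t\big(\nabla F(\boldsymbol w)-\bar{\boldsymbol g}_t\big),\quad\boldsymbol e_2=\frac1K\sum_{k\in\mathcal S}(\boldsymbol\delta^k-\bar{\boldsymbol\delta}),\quad\boldsymbol e_3=\frac1K\sum_{k\in\mathcal S}\big(C_k(\boldsymbol\delta^k)-\boldsymbol\delta^k\big).$$

*Local steps.* Given the past, $\bar{\boldsymbol g}_t$ has mean $\boldsymbol a_t=\frac1N\sum_k\nabla F_k(\boldsymbol w_t^k)$. By (17),

$$\|\boldsymbol a_t-\nabla F(\boldsymbol w)\|_{\mathbb E}\le L(I-1)\eta H\le H.$$

Since $G\le H$ by (15), the Cauchy–Schwarz inequality gives

$$\mathbb E\langle\nabla F(\boldsymbol w),\boldsymbol e_1\rangle\le Lh\eta(I-1)H^2.$$

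Next, consider

$$\mathbb E\|\bar{\boldsymbol g}_t-\nabla F(\boldsymbol w)\|^2=\mathbb E\|\bar{\boldsymbol g}_t-\boldsymbol a_t\|^2+\mathbb E\|\boldsymbol a_t-\nabla F(\boldsymbol w)\|^2 .$$

Each term on the right is at most $H^2$. At $t=s$, the second term is zero, and the first is at most $\sigma^2$ because the devices are conditionally independent. Therefore

$$\mathbb E\|\boldsymbol e_1\|^2\le h\sum_t\eta_t\,\mathbb E\|\bar{\boldsymbol g}_t-\nabla F(\boldsymbol w)\|^2\le h\eta\big[\sigma^2+2(I-1)H^2\big].$$

*Sampling.* Given $\boldsymbol w$ and the local runs, $\boldsymbol e_2$ has mean zero. It is thus orthogonal in expectation to $\nabla F(\boldsymbol w)$ and to $\boldsymbol e_1$. Since $\sum_k\|\boldsymbol\delta^k-\bar{\boldsymbol\delta}\|^2\le\sum_k\|\boldsymbol\delta^k\|^2$, (16) and (17) give $\mathbb E\|\boldsymbol e_2\|^2\le ph^2H^2$.

*Compression.* Under the same conditioning, (9) shows that the mean of $\boldsymbol e_3$ has norm at most $\frac1N\sum_k\beta_k\|\boldsymbol\delta^k\|$. Hence $\mathbb E\langle\nabla F(\boldsymbol w),\boldsymbol e_3\rangle\le h\beta GH$. Convexity of the squared norm gives $\mathbb E\|\boldsymbol e_3\|^2\le\frac1N\sum_k\omega_k\mathbb E\|\boldsymbol\delta^k\|^2\le\omega h^2H^2$.

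Adding the inner products proves (10). Inequality (11) follows from

$$\mathbb E\|\boldsymbol e\|^2\le2\big(\mathbb E\|\boldsymbol e_1\|^2+\mathbb E\|\boldsymbol e_2\|^2+\mathbb E\|\boldsymbol e_3\|^2\big)$$

and $h\le I\eta$. ■

#### 3) PROOF OF THEOREM 1

Put

$$A=2\kappa\Big[\frac D\mu+\Big(2L+\frac{I\mu}4\Big)\|\boldsymbol w_0-\boldsymbol w^*\|^2\Big],\qquad B=\frac{\beta^2H^2}\mu.$$

We show by induction over $s=0,I,\dots,T$ that

$$f_s\le\frac A{s+\alpha}+B.\tag{18}$$

For $s=0$, smoothness gives $\alpha f_0\le(8\kappa+I)\frac L2\|\boldsymbol w_0-\boldsymbol w^*\|^2\le A$. Now assume (18) for some $s<T$, and write $\tau=s+\alpha$.

*Early rounds: $\tau<6\kappa I$.* Since $\tau\ge8\kappa$, we have $I\ge2$, and so $D\ge4(I-1)H^2\ge2IH^2$. Also $\tau+I\le7\kappa I$. By (15),

$$f_{s+I}\le\frac{H^2}{2\mu}\le\frac{2\kappa D/\mu}{7\kappa I}\le\frac A{\tau+I}.$$

*Later rounds: $\tau\ge6\kappa I$.* In the notation of Lemma 2, $x:=Lh\le LI\eta=2\kappa I/\tau\le1/3$. Apply smoothness to the step $-h\nabla F(\boldsymbol w)+\boldsymbol e$, and then use (10) and (11):

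$$\begin{aligned}f_{s+I}&\le f_s-h\Big(1-\frac x2\Big)G^2+(1-x)\,\mathbb E\langle\nabla F(\boldsymbol w),\boldsymbol e\rangle+\frac L2\mathbb E\|\boldsymbol e\|^2\\&\le f_s-h\Big(1-\frac x2\Big)G^2+h(1-x)\beta GH+Lh\eta D.\end{aligned}$$

By Young's inequality, $(1-x)\beta GH\le\frac16(1-x)^2G^2+\frac32\mu B$. Moreover,

$$1-\frac x2-\frac{(1-x)^2}6=\frac{5-x-x^2}6\ge\frac34 .$$

Using $G^2\ge2\mu f_s$ and $L\eta D=2\kappa D/\tau\le\mu A/\tau$, we obtain

$$f_{s+I}-B\le\Big(1-\frac32\mu h\Big)(f_s-B)+\mu h\,\frac A\tau\le\Big(1-\frac{\mu h}2\Big)\frac A\tau .$$

The last step uses (18) and $\mu h\le x\le1/3$. Finally, every learning rate in the round is at least $2/(\mu(\tau+I))$, so $1-\mu h/2\le\tau/(\tau+I)$. This proves (18) for $s+I$. ■

For the round-indexed rate of Remark 1, take $\tau=j+\alpha$ in round $j$. The same argument bounds the next gap by $A/(\tau+I)+B\le A/(\tau+1)+B$.

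#### 4) PROOF OF PROPOSITION 1

Fix $a>1$. Let $\boldsymbol c_\pm$ have its first $\theta$ entries equal to $\pm a$ and its other entries equal to $1$. Take $F_\pm(\boldsymbol w)=\frac\mu2\|\boldsymbol w-\boldsymbol c_\pm\|^2$ and $\boldsymbol w_0=\boldsymbol 0$.

Starting from $\boldsymbol 0$, the two devices produce updates $\lambda\boldsymbol c_\pm$ with the same $\lambda\in(0,1]$. Top-$\theta$ keeps the first $\theta$ entries. These lie at an endpoint of the uplink grid, so they are sent exactly, and they cancel at the server. Hence $\boldsymbol w_T=\boldsymbol 0$ after every round, and the gap is $\mu(d-\theta)/2$.

The local iterates stay on the segments from $\boldsymbol 0$ to $\boldsymbol c_\pm$. Assumption 1 therefore holds with $H^2=\mu^2(\theta a^2+d-\theta)$, which tends to $\mu^2d$ as $a\downarrow1$. Choosing $a$ close to $1$ proves the claim. ■

#### 5) PROOF OF PROPOSITION 2

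Take $F_1=F_2=\mu w^2/2$ and $w_0\in[-1,1]$. In dimension one, the uplink quantizer is exact. Thus $w_{t+1}$ is the rounding of $y_t=(1-\mu\eta_t)w_t$ on the grid of the selected device. All iterates lie in $[-1,1]$, so Assumption 1 holds with $H=\mu$.

The points of grid $k$ are odd multiples of $1/(2^{n_k}-1)$. This proves the first claim.

Let $\phi(y)$ be the average of the two rounding variances at $y$. It is continuous and vanishes only at points common to both grids. Since $2^n-1$ and $2^{n+1}-1$ are coprime, the only common points are $\pm1$. Now

$$\mathbb E[w_{t+1}^2]=\mathbb E[y_t^2]+\mathbb E[\phi(y_t)]\ge\mathbb E[w_t^2]-2\mu\eta_t+\mathbb E[\phi(y_t)].$$

Summing gives $\sum_{t<T}\mathbb E[\phi(y_t)]\le1+2\mu\sum_{t<T}\eta_t=o(T)$. Along a subsequence, $\mathbb E[\phi(y_t)]\to0$, and hence $|y_t|\to1$ in probability. Since $|y_t|\le|w_t|\le1$, we conclude that $\limsup_t\mathbb E[w_t^2]=1$. ■
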